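# Partitioned Local Depth in large samples: universal consistency and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what partitioned local depth (PaLD) estimates from a growing random sample in $\mathbb R^d$. PaLD selects neighbors, outliers and clusters without tuning parameters, and its online version does so for one test point at a time.

For every probability density, the strong neighbors of a test point are, up to a vanishing fraction, its $K$ nearest neighbors, where $K=n^{1/2+o(1)}$. The associated voting classifiers attain the Bayes risk. For slowly varying densities, PaLD's clusters and outliers are those of the density level set at height $n^{-1/2+o(1)}$. For singular distributions the natural threshold can fail, declaring almost all of the data to be outliers. Replacing it by half of the test point's self-cohesion gives a classifier that is consistent for every distribution and needs no cubic precomputation.

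## 1. Introduction

This article develops a large-sample theory for partitioned local depth (PaLD). The method, due to Berenhaut, Moore and Melvin [4], converts distance comparisons within triples into a measure of closeness called cohesion. A canonical threshold then separates strong links from weak ones. No bandwidth, neighborhood size or number of clusters is supplied.

Foley and Lee [11] showed how to find the strong neighborhood of a new point in $O(n^2)$ time after $O(n^3)$ preprocessing. This turns PaLD into a prediction method, and their experiments raise three statistical questions. Does a vote among strong neighbors learn the best classifier? Does it differ from $k$-nearest neighbors (knn)? Which points does PaLD regard as anomalous? We answer these questions for Euclidean data of fixed dimension.

### 1.1. Related Work

Existing theory for PaLD concerns a given finite dataset. Separation and invariance properties are proved in [3, 4, 15], and Moore [15] observes that the extreme values of cohesion are harmonic sums. Computation is studied in [2, 8, 11]. The concentration bounds of [2] concern randomness introduced by an approximation algorithm. To our knowledge, no consistency theorem for PaLD was previously available.

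Universal consistency of knn is Stone's theorem [19]. Other consistent rules include the adaptive neighbor rule of [1], which uses labels to choose $k$, and the depth-based rule of [17], which takes $k$ as input. The Hilbert kernel estimate [10] is close in spirit to our work: a logarithmically divergent integral lets it dispense with a bandwidth when the data have a density. Limit theory for local depths with a localization parameter appears in [12]. For level sets as a target of clustering, see [6, 13].

We borrow several classical ideas. Our covering argument combines Stone's cones with the Besicovitch–Morse selection of star-shaped sets [16]. The use of differentiation of measures in distribution-free proofs follows Devroye [9]. Rough densities are handled with the Marcinkiewicz integral [18, Ch. I].

### 1.2. Summary of Contribution

**Theorem 1.** *Let $n$ reference points and a test point $t$ be drawn independently from a distribution on $\mathbb R^d$.*

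1. *For every distribution of points and labels, a vote among the points whose cohesion to $t$ is at least half the self-cohesion of $t$ is Bayes consistent. (If $t$ has exact copies among the reference points, they vote instead.)*
2. *If the points have a density, the strong neighborhood of $t$ agrees, up to a vanishing fraction, with its $K=n^{1/2+o_P(1)}$ nearest neighbors. Voting over it is Bayes consistent.*
3. *For some atomless distributions on the line, $t$ has no strong neighbor with probability arbitrarily close to one, for all large $n$.*

No smoothness or moment condition is imposed in the first two parts. Under a regularity condition that includes Gaussian mixtures, we also identify PaLD's clusters and outliers (Theorem 2.5).

**Organization of the paper.** Section 2 states the results precisely. Section 3 draws consequences for anomaly detection, prediction and clustering. Section 4 contains the proofs, and Section 5 discusses limitations and open questions.

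## 2. A large-sample formulation of PaLD

Let $(X_0,Y_0),(X_1,Y_1),\dots$ be independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,L\}$, where $L\ge2$. Write $\mu$ for the law of $X$ and $\eta(x)\in\mathbb R^L$ for the conditional label probabilities. The reference set is $S=\{X_1,\dots,X_n\}$, the test point is $t=X_0$, and $T=S\cup\{t\}$. Points are counted with multiplicity. Balls $B(x,r)$ are closed and Euclidean, and $c$ denotes constants that depend only on $d$.

### 2.1. Review of PaLD

The local focus of $x,y\in T$ consists of the data in the region $F(x,y)$, and has size $V_{x,y}$:

$$F(x,y)=B(x,|x-y|)\cup B(y,|x-y|),\qquad V_{x,y}=|T\cap F(x,y)|.$$

For $w\in F(x,y)$, let $J_{x,y}(w)$ be $1$, $\frac12$ or $0$ according as $|w-x|$ is less than, equal to or greater than $|w-y|$. Outside $F(x,y)$, set $J_{x,y}=0$. The cohesion of $w$ to $x$ and the natural threshold are

$$C_{x,w}=\sum_{y\in T\setminus\{x\}}\frac{J_{x,y}(w)}{V_{x,y}},\qquad \theta=\frac1{2(n+1)}\sum_{x\in T}C_{x,x}.$$

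These are $n$ times the quantities $c^T_{x,w}$ and $\tau(T)$ of [11]. A link $\{x,w\}$ is *strong* if $\min(C_{x,w},C_{w,x})\ge\theta$. The *clusters* are the connected components of the graph of strong links, and its isolated vertices are the *outliers*.

Three neighborhoods of $t$ are used in [11]:

$$N_{\rm to}=\{w\in S:C_{t,w}\ge\theta\},\qquad N_{\rm from}=\{w\in S:C_{w,t}\ge\theta\},\qquad N_{\rm str}=N_{\rm to}\cap N_{\rm from}.$$

We add a fourth:

$$N_{\rm self}=\{w\in S:C_{t,w}\ge \tfrac12C_{t,t}\}.$$

The *Count* rule takes a plurality vote over a neighborhood. The *Sum* rule weights each vote by the corresponding cohesion, using the smaller of the two for $N_{\rm str}$. An empty neighborhood returns a fixed default label. If $t$ coincides with some reference points, the rules based on $N_{\rm self}$ take an unweighted vote among those copies instead.

For a prediction $\hat Y$, put $\Delta_n=\max_i\eta_i(t)-\eta_{\hat Y}(t)$. Then $E\Delta_n$ is the error probability minus the Bayes risk. A rule is *consistent* if $E\Delta_n\to0$.

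### 2.2. The neighborhood of a random test point

**Theorem 2.1 (universal consistency).**

1. *Count and Sum on $N_{\rm self}$ are consistent for every law of $(X,Y)$.*
2. *If $\mu$ has no atoms, then Count and Sum on $N_{\rm to}$ satisfy, for every $k\ge1$,*
$$\limsup_{n\to\infty}E\big[\Delta_n\,\mathbf 1\{|N_{\rm to}|\ge k\}\big]\le\sqrt{2/k}.$$
*They are consistent for every $\eta$ if and only if $|N_{\rm to}|\to\infty$ in probability.*

We next find the size of the neighborhoods. For $x\in T$ and $r>0$, let

$$k_x(r)=|\{z\in T:|z-x|<r\}|.$$

The *rank* of $w\in S$ is $k_t(|w-t|)$, so a nearest neighbor has rank one.

For $1\le j\le d$, call $x$ a *$j$-regular point* if the measures $A\mapsto s^{-j}\mu(x+sA)$ converge vaguely, as $s\to0$, to $a\,{\rm vol}_P$. Here $0<a<\infty$, and ${\rm vol}_P$ is Lebesgue measure on a $j$-dimensional subspace $P$. Call $\mu$ *rectifiable* if $\mu$-almost every $x$ is $j(x)$-regular for some $j(x)$. By differentiation of measures [14, Ch. 2], this class contains all densities on $\mathbb R^d$, all densities on $C^1$ submanifolds of positive dimension, and their finite mixtures.

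For a unit vector $e\in\mathbb R^j$, define

$$\kappa_j=\frac{{\rm vol}\,B(0,1)}{{\rm vol}\,F(0,e)}.$$

We have $\kappa_1=\frac23$. In general $\frac12<\kappa_j\le\frac23$, because the intersection of the two balls lies in a half ball. Write $\kappa(x)=\kappa_{j(x)}$ and $\bar\kappa=E\kappa(X)$.

**Theorem 2.2 (logarithmic law).** *Let $\mu$ be rectifiable. Then*

$$C_{t,t}=(\kappa(t)+o_P(1))\log n,\qquad \theta=(\bar\kappa/2+o_P(1))\log n.$$

*Uniformly over $w\in S$, both $C_{t,w}$ and $C_{w,t}$ equal*

$$\kappa(t)\log\frac n{{\rm rank}(w)}+o_P(\log n).$$

*Put $\alpha=1-\bar\kappa/(2\kappa(t))\in(\frac13,\frac58)$ and fix $\varepsilon>0$. With probability tending to one, each of $N_{\rm to}$, $N_{\rm from}$ and $N_{\rm str}$ contains all points of rank at most $n^{\alpha-\varepsilon}$ and none of rank at least $n^{\alpha+\varepsilon}$. The same holds for $N_{\rm self}$ with $\alpha=\frac12$. In particular, Count and Sum on $N_{\rm to}$ are consistent.*

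**Example.** For uniform data on a circle, the local focus of $t$ and its $i$-th neighbor holds about $3i/2$ points. A point of rank $k$ collects these reciprocals from $i\approx k$ onward, for a total of about $\frac23\log(n/k)$. The threshold is about $\frac13\log n$, and the two meet at $k\approx\sqrt n$.

Whenever $j(x)$ is constant, $\kappa$ cancels and $\alpha=\frac12$. For densities, the neighborhoods also have a sharp common boundary.

**Theorem 2.3 (square-root law).** *Let $\mu$ have any density on $\mathbb R^d$. There are random integers $K=n^{1/2+o_P(1)}$ with the following property. For each $\varepsilon>0$, with probability tending to one, each of $N_{\rm to}$, $N_{\rm from}$ and $N_{\rm str}$ contains all points of rank at most $(1-\varepsilon)K$ and none of rank at least $(1+\varepsilon)K$. Count and Sum on all three neighborhoods are consistent for every $\eta$.*

The natural threshold does require some hypothesis on $\mu$.

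**Proposition 2.4.** *For every $\varepsilon>0$ there is an atomless law on $\mathbb R$ with $\liminf_nP(N_{\rm to}=\emptyset)\ge1-\varepsilon$.*

### 2.3. The whole strong network

Now let the density $f$ depend on $n$. We call it *slowly varying* if there are $R,\ell\ge1$, both $n^{o(1)}$, such that $nP(|X|>R)\to0$ and $\log f$ is finite and $\ell$-Lipschitz on $B(0,2R)$. Any fixed finite mixture of nondegenerate Gaussians qualifies, with $R=\log n$. For $0<\varepsilon<\frac12$, define nested level sets

$$W_{\rm in}=\{x\in B(0,R):f(x)\ge n^{-1/2+\varepsilon}\},\qquad W_{\rm out}=\{x\in B(0,R):f(x)\ge n^{-1/2-\varepsilon}\}.$$

**Theorem 2.5 (level sets).** *Let $S$ be drawn from a slowly varying density. Let $t$ be a further draw or any deterministic point of $B(0,R)$. Uniformly over $x\in T$, both $C_{x,x}$ and $\max_{w\ne x}\min(C_{x,w},C_{w,x})$ equal*

$$\kappa_d\log^+(nf(x))+o_P(\log n).$$

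*For fixed $\varepsilon$, the following hold with probability tending to one.*

1. *Every strong link, viewed as a line segment, lies in $W_{\rm out}$. Thus points outside $W_{\rm out}$ are outliers, and no cluster meets two components of $W_{\rm out}$.*
2. *No point in $W_{\rm in}$ is an outlier, and points in the same component of $W_{\rm in}$ belong to the same cluster.*

## 3. Applications

### 3.1. Online anomaly detection

The anomaly score of [11] is $n^{-1}\max_w\min(C_{t,w},C_{w,t})$. By Theorem 2.5, it measures the log density at $t$ to first order. The natural threshold flags $t$ when $f(t)<n^{-1/2-\varepsilon}$ and accepts it when $f(t)\ge n^{-1/2+\varepsilon}$.

PaLD therefore has an implicit significance level that falls with $n$. For a Gaussian law, $P(f(X)\le u)=u^{1+o(1)}$ as $u\to0$, so the proportion of outliers is $n^{-1/2+o_P(1)}$. Proposition 2.4 shows that false alarms need not be rare for singular laws.

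### 3.2. Semi-supervised prediction

Foley and Lee evaluate six classifiers, taken from an earlier study that they cite. Four are Count and Sum on $N_{\rm to}$ and $N_{\rm from}$. Theorem 2.3 shows that these are consistent for every density and behave as knn with a data-chosen $k$.

The other two copy the label of a point maximizing $C_{t,w}$ or $C_{w,t}$. Suppose that ties are broken without using labels, $\mu$ is rectifiable and $\eta$ is continuous. By Theorem 2.2 the maximizer has rank $n^{o_P(1)}$, so it converges to $t$. The error therefore tends to $1-E\|\eta(X)\|^2$, the generally suboptimal limit of the one-nearest-neighbor rule [7]. The two maximum rules also perform worst in the experiment of [11], although that dataset is far from our asymptotic regime.

Theorem 2.1(2) supports a proposal in [11] to withhold predictions at anomalous points. If one abstains when $|N_{\rm to}|<k$, the remaining predictions contribute at most $\sqrt{2/k}$ to the limiting excess risk, for every atomless law.

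Finally, $N_{\rm self}$ requires only the row $C_{t,\cdot}$. The CohesionToNew algorithm of [11] computes this row in $O(n^2)$ steps without cached foci. The universally consistent rule thus omits the $O(n^3)$ stage entirely.

### 3.3. Clustering

For a fixed Gaussian mixture, every fixed ball eventually lies in $W_{\rm in}$. A single cluster then contains a proportion $1-o_P(1)$ of the data, however far apart the means are.

The separation needed to prevent this has a sharp threshold. Take an equal mixture of two Gaussians with identity covariance and means $\pm\gamma\sqrt{\log n}\,e$. Balls of fixed radius about the means lie in $W_{\rm in}$. Choose $\varepsilon$ small.

- If $\gamma<1$, the segment between the means also lies in $W_{\rm in}$, since $f\ge cn^{-\gamma^2/2}$ there. One cluster contains all but $o_P(n)$ points.
- If $\gamma>1$, the bisecting hyperplane misses $W_{\rm out}$, since $f\le n^{-\gamma^2/2}$ there. Two clusters recover the mixture components up to $o_P(n)$ points.

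## 4. Derivations and proofs

Theorem 1 follows from Theorems 2.1 and 2.3 and Proposition 2.4. We begin with deterministic facts about cohesion.

### 4.1. The geometry of cohesion

Here $T$ is any multiset of $n+1$ points. Call $x\in T$ *simple* if it occurs once, and put

$$G_x(r)=\sum_{y\in T:\,|y-x|\ge r}\frac1{V_{x,y}}.$$

**Lemma 4.1.** *Let $x$ be simple and $r>0$.*

- *(a) $G_x(r)-G_x(3r)\le c$.*
- *(b) $C_{x,x}-G_x(r)\le\log k_x(r)$ and $G_x(r)\le\log\big((n+1)/k_x(r)\big)$.*
- *(c) If $|w-x|=r$, then $G_x(r)-c\le C_{x,w}\le G_x(r)$.*
- *(d) Suppose $|w-x|=r$, and $v\in T$ lies in the convex hull of $w$ and the open ball of radius $r/2$ about $x$. Then $C_{x,v}\ge C_{x,w}$.*

**Proof.** (a) Partition the annulus $r\le|y-x|<3r$ into at most $c$ sets of diameter at most $r$. If $y$ lies in one of these sets, $F(x,y)$ contains that set. Each set therefore contributes at most one.

(b) List the other points by distance from $x$. The $i$-th has $V_{x,y}\ge i+1$. Both bounds follow by summing reciprocals.

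(c) If $|v-x|\le|v-y|$, then $v\in F(x,y)$ exactly when $|v-x|\le|y-x|$. Hence $J_{x,y}(w)=0$ when $|y-x|<r$, while $J_{x,y}(w)=1$ when $|y-x|\ge3r$. Apply (a).

(d) By the same observation, $\{J_{x,y}\ge\frac12\}$ and $\{J_{x,y}=1\}$ are intersections of $B(x,|y-x|)$ with half-spaces, so they are convex. If $J_{x,y}(w)>0$, then $|y-x|\ge r$, and both sets contain the open ball of radius $r/2$ about $x$. Thus $J_{x,y}(v)\ge J_{x,y}(w)$ for every $y$. ∎

In particular, for simple $x$ and $w\ne x$,

$$C_{x,x}-\log k_x(|w-x|)-c\;\le\; C_{x,w}\;\le\; C_{x,x}\;\le\;\log(n+1).\tag{4.1}$$

A *cohesion ball* at $x$ is a set $\{w\in T:C_{x,w}\ge s\}$ with $s\le C_{x,x}$. For $g:T\to[0,\infty)$, let $\mathcal Mg(x)$ be the largest average of $g$ over a cohesion ball at $x$. The next lemma controls all thresholds at once.

**Lemma 4.2 (maximal inequality).** *At most $c\,\varepsilon^{-1}\sum_{z\in T}g(z)$ simple points $x$ satisfy $\mathcal Mg(x)>\varepsilon$.*

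**Proof.** For each such $x$, choose a cohesion ball $N_x$ on which $g$ has average above $\varepsilon$. Let $R_x=\max_{w\in N_x}|w-x|$. By Lemma 4.1(d), $N_x$ contains all data at distance less than $R_x/2$ from $x$.

Scan these points in order of nonincreasing $R_x$. Select a point if it lies in no previously selected ball. The selected balls cover all the points being counted, and each has $|N_x|\le\varepsilon^{-1}\sum_{N_x}g$. It suffices to show that each $z\in T$ lies in at most $c$ selected balls.

Partition the unit sphere into at most $c$ cells of diameter less than $\frac12$. Consider selected centers $x\ne z$ with $z\in N_x$ whose directions from $z$ lie in one cell. Suppose $x$ is selected before $x'$, and $|x'-z|\le|x-z|=r$. The point

$$v=z+r\,\frac{x'-z}{|x'-z|}$$

satisfies $|v-x|<r/2$, and $x'$ lies on the segment from $z$ to $v$. Lemma 4.1(d) gives $x'\in N_x$, contradicting its selection.

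The last of these centers is therefore the farthest from $z$, say at distance $\rho$. Its radius is at least $\rho$, and so are all the earlier radii. The centers thus lie in $B(z,\rho)$ and are pairwise at least $\rho/2$ apart. There are at most $5^d$ of them. ∎

### 4.2. Proofs of main claims

#### Arbitrary distributions

**Lemma 4.3.** *Almost surely on the event that $t$ is not an atom of $\mu$, we have $C_{t,t}\to\infty$.*

**Proof.** For $\mu$-almost every $x$, the ratio $r^d/\mu B(x,r)$ has a finite limit as $r\to0$ [14, Thm. 2.12]. Fix such an $x$ that is not an atom, and condition on $t=x$.

There are arbitrarily small $r$ with $\mu B(x,2r)\le2^{d+1}\mu B(x,r)$. Otherwise $\mu B(x,2^{-i})=O(2^{-(d+1)i})$, contradicting the finite limit. Choose such radii $r_1>r_2>\cdots$ with $\mu B(x,r_{i+1})\le\frac12\mu B(x,r_i)$.

For $y\in B(x,r_i)$ we have $F(x,y)\subset B(x,2r_i)$. By the strong law, the contribution of $B(x,r_i)\setminus B(x,r_{i+1})$ to $C_{t,t}$ has lower limit at least $2^{-d-2}$. These annuli are disjoint and infinite in number. ∎

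**Proof of Theorem 2.1.** If $t$ is an atom, its number of copies tends to infinity and their label frequencies converge to $\eta(t)$. We work from now on with the event that $t$ is not an atom. Then $t$ is almost surely simple.

Let $N$ be $N_{\rm self}$ or, for atomless $\mu$, $N_{\rm to}$. When $N\neq\emptyset$, let $p_w$ be the normalized voting weights. Let $\hat\eta$ be the weighted label frequencies, and put $\bar\eta=\sum_wp_w\eta(w)$. Since $\hat Y$ maximizes $\hat\eta$,

$$\Delta_n\le\sqrt2\,\|\hat\eta-\eta(t)\|.\tag{4.2}$$

*Locality.* The threshold defining $N$ tends to infinity in probability. For $N_{\rm self}$ this is Lemma 4.3. For $N_{\rm to}$, exchangeability shows that for fixed $M$, the expected proportion of $x\in T$ with $C_{x,x}\le M$ is $P(C_{t,t}\le M)\to0$.

If $|w-t|\ge\delta$, then $C_{t,w}\le\log((n+1)/k_t(\delta))$. This has a finite limit, since $t$ lies in the support of $\mu$. Thus $N\subset B(t,\delta)$ except with probability tending to zero.

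*Bias.* Choose a bounded uniformly continuous $\phi$ such that $g=\|\eta-\phi\|$ satisfies $Eg(X)\le\varepsilon^2$. Then

$$\|\bar\eta-\eta(t)\|\le\sum_wp_wg(w)+g(t)+\max_{w\in N}\|\phi(w)-\phi(t)\|.$$

For both rules, $p_w$ is a nondecreasing function of $C_{t,w}$. So $p$ is a mixture of uniform distributions on nonempty sets $\{w\in S:C_{t,w}\ge s\}$. Adding $t$ to such a set gives a cohesion ball, whence $\sum_wp_wg(w)\le2\mathcal Mg(t)$.

Lemma 4.2 and exchangeability give

$$P(t\text{ is simple and }\mathcal Mg(t)>\varepsilon)\le c\varepsilon.$$

Also $P(g(t)>\varepsilon)\le\varepsilon$, and the last term in the bias bound vanishes by locality. As $\varepsilon$ is arbitrary, $\bar\eta-\eta(t)\to0$ in probability on $\{N\ne\emptyset\}$.

*Noise.* The labels are independent given $T$, so

$$E\big[\|\hat\eta-\bar\eta\|^2\mid T\big]\le\sum_wp_w^2\le\max_wp_w.$$

Fix $k$. By (4.1), the $k$ largest values of $C_{t,w}$, $w\in S$, are at least $C_{t,t}-\log k-c=(1-o(1))C_{t,t}$. Hence $|N_{\rm self}|\ge k$ eventually. For either neighborhood, $\max_wp_w\le(1+o(1))/k$ on $\{|N|\ge k\}$. With (4.2) and bounded convergence, this gives the bound $\sqrt{2/k}$. Letting $k\to\infty$ proves part 1 and sufficiency in part 2. In both cases $\hat\eta\to\eta(t)$ in probability.

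*Necessity.* Let the labels be independent of the points, with the default label having probability $\frac13$ and another label having probability $\frac23$. If $|N_{\rm to}|\le k$, the rule returns the default label with conditional probability at least $3^{-k}$. So $E\Delta_n\ge3^{-k-1}P(|N_{\rm to}|\le k)$. ∎

#### Regular points

We use the relative Vapnik–Chervonenkis inequality [5, Thm. 5.1] in the following form. For any law $\mu$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which

$$\big|\,|T\cap A|-n\mu(A)\big|\le c\left(\sqrt{n\mu(A)\log n}+\log n\right)\tag{4.3}$$

for every box, open or closed ball, and union of two balls $A$. Since $t$ changes each count by at most one, $\Omega_n$ can be taken to depend only on $S$. We argue along arbitrary sequences of samples in $\Omega_n$. A limit valid along all such sequences of samples, points and scales is uniform in them.

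Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

**Lemma 4.4.** *Let $P$ be a subspace of dimension $j\ge1$. Suppose that, for some centers $x_n$ and positive numbers $s_n,m_n$,*

$$\nu_n=\frac1{m_n}\sum_{z\in T}\delta_{(z-x_n)/s_n}\longrightarrow{\rm vol}_P\quad\text{vaguely}.$$

*If $w_n\in T$ and $u_n=(w_n-x_n)/s_n\to u\in P$, then, vaguely on $\mathbb R^d\setminus\{u\}$,*

$$\sum_{y\in T\setminus\{w_n\}}\frac{\delta_{(y-x_n)/s_n}}{V_{w_n,y}}\longrightarrow\frac{\kappa_j\,{\rm vol}_P(dy)}{\omega_j|y-u|^j}.$$

*In particular, $G_{w_n}(s_n)-G_{w_n}(\lambda s_n)\to\kappa_j\,j\log\lambda$ for fixed $\lambda>1$.*

**Proof.** Away from $u_n$, the measure on the left is $\nu_n(dy)/\nu_n(F(u_n,y))$. Spheres are ${\rm vol}_P$-null, so $\nu_n(F(u_n,y_n))\to{\rm vol}_P(F(u,y))$ whenever $y_n\to y\ne u$. The denominators therefore converge locally uniformly to a positive continuous function. On $P$, that function equals $\omega_j|y-u|^j/\kappa_j$. The last claim follows by integrating over an annulus. ∎

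**Proof of Theorem 2.2.** The first part of the argument holds at a $j$-regular point $x$ of any atomless law. Condition on $t=x$, work on $\Omega_n$, and put

$$r_-=(\log^2n/n)^{1/j},\qquad r_+=1/\log n.$$

By regularity and (4.3), Lemma 4.4 applies with $x_n=x$, any $s_n\in[r_-,r_+]$ and $m_n=ans_n^j$. Hence

$$G_v(s)-G_v(3s)=\kappa_j\,j\log3+o(1)\tag{4.4}$$

uniformly over $s\in[r_-,r_+]$ and $v\in T$ with $|v-x|\le s/\log n$.

Now take any $v\in T$ and $r>0$ with $r\ge|v-x|$, and let $r_1=\max(r,r_-)$. Divide the terms of $G_v(r)$ according to distance from $v$.

- Distances below $r_-$ occur only if $r<r_-$. By Lemma 4.1(b), they contribute at most $\log|T\cap B(x,2r_-)|=O(\log\log n)$.
- Distances in $[r_1,r_1\log n)$ contribute $O(\log\log n)$, by Lemma 4.1(a).
- Distances in $[r_1\log n,r_+)$ contribute $\kappa_j\,j\log^+(r_+/r_1)+o(\log n)$, by summing (4.4) over $O(\log n)$ scales.
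- Distances of at least $\max(r,r_+)$ contribute at most $c+\log\big((n+1)/|T\cap B(x,r_+)|\big)=O(\log\log n)$, by Lemma 4.1(a,b).

By (4.3), $\log(n/k_x(r))=j\log^+(r_+/r_1)+O(\log\log n)$ for all $r>0$. Therefore, uniformly,

$$G_v(r)=\kappa_j\log\frac n{k_x(r)}+o(\log n).\tag{4.5}$$

Taking $r=|w-x|$ and $v\in\{x,w\}$ gives both cohesion formulas, by Lemma 4.1(c). Taking $v=x$ and $r\to0$ gives the formula for $C_{t,t}$.

For rectifiable $\mu$, bounded convergence and (4.1) now give $E|C_{t,t}/\log n-\kappa(t)|\to0$. By exchangeability,

$$E\,\Big|\frac{2\theta}{\log n}-\frac1{n+1}\sum_{x\in T}\kappa(x)\Big|\to0.$$

The law of large numbers gives the formula for $\theta$. The rank statements follow by comparing cohesion with the thresholds. Consistency follows from Theorem 2.1(2). ∎

Theorem 2.3 requires the two directions of cohesion to agree within $o(1)$. The next estimate, proved in Section 4.3, supplies this without continuity of the density. For fixed $x$, let

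$$g_r(y)=\sup_{|w-x|\le r}\left|\frac1{\mu F(w,y)}-\frac1{\mu F(x,y)}\right|.$$

When $|y-x|\ge4r$, both regions contain $B(x,|y-x|/2)$.

**Lemma 4.5.** *Let $\mu$ have a density. For $\mu$-almost every $x$ there is $c_x<\infty$ such that, for all $M\ge4$,*

$$\limsup_{r\to0}\int_{|y-x|\ge Mr}g_r(y)\,\mu(dy)\le c_xM^{-1/2}.$$

**Proof of Theorem 2.3.** Condition on $t=x$, a Lebesgue point with positive density at which Lemma 4.5 holds. Almost surely there are no distance ties, so

$$C_{t,w}=\sum_{y\notin F(t,w)}\frac1{V_{t,y}},\qquad C_{w,t}=\sum_{y\notin F(t,w)}\frac1{V_{w,y}}.$$

Let $I_n=\{r:n^{1/3}\le nr^d\le n^{2/3}\}$. We claim that, uniformly over $w\in S$ with $r=|w-x|\in I_n$,

$$C_{t,w}=G_t(r)-\beta+o_P(1),\qquad C_{w,t}=C_{t,w}+o_P(1),\tag{4.6}$$

where $\beta=\kappa_d\,\omega_d^{-1}\int_{F(0,e)\setminus B(0,1)}|y|^{-d}dy$.

Along any sequence of such $w$, pass to a subsequence on which $(w-x)/r$ converges to a unit vector $e$. Lemma 4.4 at scale $r$ gives the first formula.

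For the second, fix $M\ge4$. By Lemma 4.4, the part of $C_{w,t}-C_{t,w}$ coming from $|y-x|<2Mr$ converges to

$$\frac{\kappa_d}{\omega_d}\int_{B(0,2M)\setminus F(0,e)}\big(|y-e|^{-d}-|y|^{-d}\big)\,dy.$$

The reflection $y\mapsto e-y$ preserves $F(0,e)$ and exchanges the two terms. Only the symmetric difference of $B(0,2M)$ and $B(e,2M)$ fails to cancel, so the integral is $O(1/M)$.

For $|y-x|\ge2Mr$, both $n\mu F(x,y)$ and $n\mu F(w,y)$ are at least a constant times $n^{1/3}$. By (4.3), they approximate $V_{t,y}$ and $V_{w,y}$ with relative error $O(n^{-1/7})$. Since each sum is at most $\log(n+1)$, substituting them costs $o(1)$. Let $r'$ be the power of two in $[r,2r)$. The remaining difference is then at most

$$\frac1n\sum_{y\in S:\,|y-x|\ge Mr'}g_{r'}(y)+o(1).$$

By Lemma 4.5, this average has mean at most $c_xM^{-1/2}+o(1)$. Its summands are at most $1/\mu B(x,r')=O(n^{2/3})$, so its variance is $O(n^{-1/3})$. Chebyshev's inequality controls all $O(\log n)$ possible values of $r'$ simultaneously. Letting $M\to\infty$ proves (4.6).

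Put $r_*=\sup\{r:G_t(r)\ge\theta+\beta\}$ and $K=k_t(r_*)$, with $K=1$ if the set is empty. By (4.5) and the formula for $\theta$, both $K$ and $nr_*^d$ equal $n^{1/2+o_P(1)}$. For fixed $\lambda>1$, Lemma 4.4 gives

$$G_t(r_*/\lambda^2)\ge\theta+\beta+\kappa_d\,d\log\lambda-o_P(1),$$

$$G_t(\lambda^2r_*)\le\theta+\beta-\kappa_d\,d\log\lambda+o_P(1).$$

Apply (4.6) to distances in $I_n$, and Theorem 2.2 to all other distances. With probability tending to one, all three neighborhoods contain the reference points within $r_*/\lambda^2$ of $t$ and none beyond $\lambda^2r_*$. By (4.3), these balls hold $(\lambda^{\mp2d}+o_P(1))K$ points. Taking $\lambda$ close to one proves the rank statement.

Each Sum weight lies between $\theta$ and $\log(n+1)=O_P(\theta)$. By Theorem 2.2, all but $o_P(K)$ of these weights equal $(1+o_P(1))\theta$. After normalization, the weights of every rule are thus within $o_P(1)$ in total variation of the Count weights on $N_{\rm to}$. For those weights, the proof of Theorem 2.1 gives $\hat\eta\to\eta(t)$. The same limit holds for every rule, and (4.2) gives consistency. ∎

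#### Failure of the natural threshold

**Proof of Proposition 2.4.** Let $\mu_p$ be the law of $\sum_{i\ge1}2\xi_i3^{-i}$, with independent Bernoulli($p$) digits $\xi_i$. For $0<\varepsilon<1$, take

$$\mu=(1-\varepsilon)\mu_p+\varepsilon\,{\rm Unif}[2,3].$$

Points of $(2,3)$ are 1-regular. The pointwise estimate (4.5) and the exchangeability argument following it give $\theta\ge(\varepsilon/3-o_P(1))\log n$.

Condition on $t=x$ in the Cantor set. Let $Q_i$ be the set of Cantor points sharing its first $i$ digits, and let $q_i=\mu(Q_i\setminus Q_{i+1})/\mu(Q_i)$. The two halves of $Q_i$ have diameter $3^{-i-1}$ and are that far apart. Hence $F(x,y)\supset Q_i$ for $y\in Q_i\setminus Q_{i+1}$. Such points contribute at most

$$\frac{|S\cap(Q_i\setminus Q_{i+1})|}{1+|S\cap Q_i|}$$

to $C_{t,t}$, and this has expectation at most $\min(q_i,n\mu(Q_i))$. Points of $[2,3]$ contribute at most one in total, since each of their focus regions contains $[2,3]$.

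Put $h=p\log(1/p)$. For $\mu_p$-almost every $x$, the strong law gives

$$\sum_{i<m}q_i\sim2p(1-p)m,\qquad \mu(Q_i)\le p^{\xi_1+\dots+\xi_i}=e^{-(h+o(1))i}.$$

Splitting the sum at $m=\lceil2\log n/h\rceil$ yields

$$E[C_{t,t}\mid t=x]\le\Big(\frac4{\log(1/p)}+o(1)\Big)\log n.$$

Choose $p$ with $\log(1/p)\ge16/\varepsilon^2$. By Markov's inequality, $C_{t,t}\ge(\varepsilon/4)\log n$ has conditional probability at most $\varepsilon+o(1)$. Therefore $\liminf_nP(C_{t,t}<\theta)\ge1-2\varepsilon$. On this event $N_{\rm to}$ is empty, by (4.1). Replace $\varepsilon$ by $\varepsilon/2$ to finish. ∎

#### Level sets

**Proof of Theorem 2.5.** Work on $\Omega_n\cap\{T\subset B(0,R)\}$, and put

$$b=\frac1{\ell\log n},\qquad \rho(x)=\Big(\frac{\log^2n}{nf(x)}\Big)^{1/d}.$$

For fixed $M$, we have $f/f(x)\to1$ on $B(x,Mb)$, uniformly over $x\in B(0,R)$. In particular, $f(x)\le cb^{-d}=n^{o(1)}$.

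Let $x\in T$. Lemma 4.1(a) gives

$$G_x(b)\le c(1+\log(R/b))=o(\log n).\tag{4.7}$$

There are $O(\log^2n)$ points within $\min(\rho(x),b)$ of $x$, and they contribute $O(\log\log n)$ to $C_{x,x}$. At each scale $s\in[\rho(x),b]$, Lemma 4.4 applies with center $x$ and $m_n=nf(x)s^d$. Summing over $O(\log n)$ scales gives, uniformly,

$$C_{x,x}=\kappa_d\,d\log^+\frac b{\rho(x)}+o(\log n)=\kappa_d\log^+(nf(x))+o(\log n).\tag{4.8}$$

For any $\delta>0$, the set $\{x\in B(0,R):f(x)\le n^{-\delta}\}$ has mass at most $cR^dn^{-\delta}\to0$. Averaging (4.8) gives $\theta=(\kappa_d/2+o_P(1))\log n$.

Next let $z\in B(0,R)$ satisfy $\rho(z)\le b$. By (4.3), $B(z,\rho(z))$ contains at least two data points, and $B(z,6\rho(z))$ contains $O(\log^2n)$. By (4.1) and (4.8),

$$C_{u,v}\ge\kappa_d\log(nf(z))-o(\log n)\quad\text{for all }u,v\in T\cap B(z,2\rho(z)).\tag{4.9}$$

Taking $z=x$ gives the lower bound for $\max_{w\neq x}\min(C_{x,w},C_{w,x})$ when $\rho(x)\le b$. When $\rho(x)>b$, that bound is trivial because $\log^+(nf(x))=o(\log n)$. The upper bound is (4.8).

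For part 1, a strong link $\{x,w\}$ has $|x-w|<b$ by (4.7), and $f(x)\ge n^{-1/2-\varepsilon/2}$ by (4.8). The whole segment therefore lies in $W_{\rm out}$.

For part 2, let $z\in W_{\rm in}$. Then $\rho(z)\le b$, and the right side of (4.9) exceeds $\theta$. The data in $B(z,2\rho(z))$ thus form a clique of at least two points, contained in a cluster $\Gamma(z)$. For $z'\in W_{\rm in}$ close enough to $z$, we have $B(z,\rho(z))\subset B(z',2\rho(z'))$, so $\Gamma(z')=\Gamma(z)$. Being locally constant, $\Gamma$ is constant on each component of $W_{\rm in}$. ∎

### 4.3. Derivation of the estimate for rough densities

Moving $x$ slightly changes a local focus only through triples whose distances nearly tie. We show that the weight of these triples is summable over scales.

**Proof of Lemma 4.5.** For a positive integer $q$, consider the closed set

$$E_q=\{x:\mu B(x,s)\le qs^d\text{ for all }s>0\}.$$

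These sets cover all Lebesgue points of the density. Fix $q$ with $E_q\ne\emptyset$, and let $\delta(z)={\rm dist}(z,E_q)$. If $A^h$ denotes the $h$-neighborhood of a bounded Borel set $A$, then

$$\mu(A\cap\{\delta\le h\})\le cq\,{\rm vol}(A^h).\tag{4.10}$$

Indeed, a maximal $h$-separated subset of $A\cap\{\delta\le h\}$ has at most $ch^{-d}{\rm vol}(A^h)$ points. The balls of radius $h$ about them cover that set. Each lies in a ball of radius $2h$ centered in $E_q$.

When $\delta(z)>0$, we have $\int_{E_q}|x-z|^{-d-1}dx\le c/\delta(z)$. Fubini's theorem therefore gives Marcinkiewicz's bound

$$\int\frac{\delta(z)}{|z-x|^{d+1}}\,\mu(dz)<\infty\quad\text{for almost every }x\in E_q.\tag{4.11}$$

Fix such an $x$ that is a Lebesgue point with positive density, and translate it to $0$. Constants implicit in $\lesssim$ may now depend on $d$, $q$ and $x$.

Call $(y,z)$ a *near tie* if

$$\big||z|-|y|\big|\le2r\quad\text{or}\quad\big||z-y|-|y|\big|\le2r.$$

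For $|w|\le r$, every $z\in F(w,y)\,\triangle\,F(0,y)$ forms a near tie with $y$. For $s\ge4r$, let $\Pi(s)$ be the $\mu\otimes\mu$ measure of near ties with $s\le|y|<2s$. These have $|z|\le5s$, and hence $\delta(y),\delta(z)\le5s$. We bound $\Pi(s)$ in two cases.

*Case $\delta(z)\le\delta(y)$.* Fix $y$. Then $z$ lies in one of two spherical shells of thickness $4r$. By (4.10) with $h=r+\delta(y)$, the eligible $z$ have mass $\lesssim s^{d-1}(r+\delta(y))$.

*Case $\delta(y)<\delta(z)$.* Fix $z$. The first near-tie condition places $y$ in a shell of thickness $4r$. The second implies $\big||z|^2-2y\cdot z\big|\le9rs$, which places $y$ in a slab of width $9rs/|z|$. Also $|y|<2s$. By (4.10) with $h=r+\delta(z)$, the eligible $y$ have mass

$$\lesssim s^{d-1}(r+\delta(z))+s^d\min(1,r/|z|).$$

Since $0\in E_q$, we have $\mu B(0,5s)\lesssim s^d$ and $\int_{|z|\le5s}|z|^{-1/2}\mu(dz)\lesssim s^{d-1/2}$. Integrating both cases and using $\min(1,u)\le\sqrt u$ gives

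$$\Pi(s)\lesssim s^{2d}\sqrt{r/s}+s^{d-1}\int_{|z|\le5s}\delta\,d\mu.$$

For all $s$ below a small $s_0$, we have $\mu B(0,s/2)\gtrsim s^d$. Both regions in the definition of $g_r(y)$ contain this ball when $|y|\ge s$. Thus

$$\int_{s\le|y|<2s}g_r\,d\mu\lesssim s^{-2d}\,\Pi(s).$$

Summing over $s=2^iMr\le s_0$, $i\ge0$, we obtain

$$\int_{Mr\le|y|\le s_0}g_r\,d\mu\lesssim M^{-1/2}+\int_{|z|\le5s_0}\frac{\delta(z)}{|z|^{d+1}}\,\mu(dz).$$

On $|y|>s_0$, the function $g_r$ is eventually bounded by $1/\mu B(0,s_0/2)$. It tends to zero pointwise because spheres are $\mu$-null. This part of the integral therefore vanishes as $r\to0$. Finally let $s_0\to0$ and use (4.11). ∎

## 5. Discussion

Our results are asymptotic, with Euclidean distance and fixed dimension. The errors of size $o(\log n)$ can matter at practical sample sizes, so the theorems do not predict behavior on small or very high-dimensional datasets. The differences between PaLD and knn reported in [11] may lie in these lower-order terms. Identifying them would determine the factor in front of $\sqrt n$.

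The merging result of Section 3.3 concerns connected components. The weights of the cohesion network may still distinguish modes that its components do not. It also remains open which other metric spaces admit the maximal inequality of Lemma 4.2, whose proof uses the convexity of Euclidean half-spaces.

**Conclusions.** At a regular point, each scale contributes equally to cohesion, so halving self-cohesion selects the geometric mean of $1$ and $n$. This explains both the $\sqrt n$ neighborhoods and the density level $n^{-1/2}$. Averaging self-cohesion over the dataset gives consistent prediction for all densities, but fails for some singular laws. Using the test point's own self-cohesion gives consistent prediction for every distribution.
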